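\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\MSA}{\operatorname{MSA}}
\newcommand{\nL}[1]{\|#1\|_{L^2}}
\newcommand{\nA}[1]{\|#1\|_{\mathcal{A}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Method of Successive Approximations for Dissipative Stochastic
Control: A Short Proof of the Contraction Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Method of Successive Approximations (MSA) updates a control by solving
the state and adjoint equations and then minimizing the Hamiltonian. Taoufik
and Missaoui showed that, for dissipative stochastic systems, this update is a
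contraction when the horizon is short or the dissipation is strong. Their
setting has well-posed state and adjoint equations, a compact action set, an
uncontrolled affine diffusion, bounded cost gradients, Lipschitz conditions on
the data, and a unique Lipschitz minimizer of the Hamiltonian. We give a
shorter proof of their theorem, with the same hypotheses and the same
constant. The stability of the state, the boundedness of the adjoint and the
stability of the adjoint all follow from one inequality, valid in both
directions of time, whose proof is one application of It\^o's formula and one
completed square. As a complement, we show that when the constant is below one
the limit is the unique optimal control, without assuming that an optimal
control exists.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ew} of the stochastic control problems met in engineering and
finance can be solved in closed form, so their solutions are usually computed
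by iteration. One of the oldest schemes is the Method of Successive
Approximations (MSA) \cite{CL}, which reads Pontryagin's optimality condition
as a fixed-point equation.

Interest in MSA was renewed by its use in training neural networks \cite{LCTE}.
The plain iteration can diverge, and penalized or damped versions have been
developed for stochastic problems \cite{KSS,SS,JL}. Smith and Bullo \cite{SB}
showed that contracting deterministic systems need no such modification if the
horizon is short or the contraction rate is large. Taoufik and Missaoui
\cite{TM} obtained the stochastic counterpart, with an explicit Lipschitz
constant $L_{\mu,T}$ for the MSA map.

The purpose of this paper is to simplify the proof of that result
\cite[Theorems VI.3--VI.5]{TM}. We keep its hypotheses, which are recalled
section by section, and its reduction to three estimates, which goes back to
\cite{SB}. Nearly all the work in \cite{TM} lies in these estimates. They are
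obtained there from three separate It\^o computations, four theorems on Dini
derivatives, a lemma treating the times at which an $L^2$ norm vanishes, two
theorems on logarithmic norms, a matrix transposition lemma and the
Burkholder--Davis--Gundy inequality.

Our contribution is to replace this material by Lemma~\ref{lem:key} and one
directional derivative. To bound $\nL{U_t}$ by a function $\rho(t)$, we apply
It\^o's formula to $|U_t|^2/\rho(t)$ and complete a square. No norm is
differentiated, so its zeros play no role, and no Gronwall lemma is needed.
The computation is the same forward and backward in time. Applied to the
adjoint process multiplied by an indicator, it also gives the almost sure
bound. The result of \cite{TM} follows in
Theorems~\ref{thm:lip}--\ref{thm:conv}. The last subsection settles a further
point. The limit is called the optimal control in \cite{TM}, but the existence
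of one is not proved there, and it is a hypothesis in \cite[Corollary 10]{SB}.
We deduce it from $L_{\mu,T}<1$.

Several ingredients have precedents. The statement of Lemma~\ref{lem:key} is a
mean-square form of the classical quadratic Gronwall inequality
\cite[Lemme A.5]{Brezis}, and trading $|u|$ for the quadratic majorant
$\frac12(|u|^2/\rho+\rho)$ is a standard device. That dissipativity passes from
the state equation to the adjoint equation is used in \cite{OV,SB,TM}. The
sources for the optimality argument are given where it appears.

\section{Preliminaries}

\subsection{Notations}
We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and
norm of vectors, and for the Frobenius inner product and norm of matrices. For
a process $U$ and a number $\mu>0$, put
\[
\nL{U_t}:=\big(\E|U_t|^2\big)^{1/2},\qquad
\nA{U}:=\sup_{t\in[0,T]}\nL{U_t},\qquad
M_{\mu,t}:=\int_0^te^{-\mu s}\,ds=\frac{1-e^{-\mu t}}{\mu}.
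\]
Throughout, $W$ is a $d$-dimensional Brownian motion for a filtration
$(\mathcal F_t)_{t\in[0,T]}$ satisfying the usual conditions. Processes are
taken progressively measurable; every measurable adapted process has such a
modification.

\subsection{One tool}

\begin{lemma}\label{lem:key}
Let $I=[t_0,t_1]\subset[0,T]$, and let $(\varepsilon,\tau,t)$ be either
$(+1,t_0,t_1)$ (forward case) or $(-1,t_1,t_0)$ (backward case). Let
$dU_s=u_s\,ds+V_s\,dW_s$ be an It\^o process on $I$ with
$\E\sup_I|U_s|^2<\infty$, and let $g\ge0$ be a process with
$\int_I\nL{g_s}\,ds<\infty$. If, for some $\mu\in\R$,
\begin{equation}\label{eq:hyp}
\varepsilon\Big(\ip{U_s}{u_s}+\tfrac12|V_s|^2\Big)\le-\mu|U_s|^2+g_s|U_s|
\qquad ds\otimes d\mathbb P\text{-a.e.},
\end{equation}
then
\[
\nL{U_t}\le e^{-\mu|t-\tau|}\nL{U_\tau}+\int_Ie^{-\mu|t-s|}\nL{g_s}\,ds .
\]
\end{lemma}

\begin{proof}
The weight $w(s)=e^{-\mu|t-s|}$ satisfies $w'=\varepsilon\mu w$ on $I$.
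Replacing $(U,g)$ by $(wU,wg)$, we may therefore assume $\mu=0$. Fix
$\delta>0$ and set
\[
\gamma(s):=\nL{g_s}+\delta,\qquad
\rho(s):=\nL{U_\tau}+\delta+\Big|\int_\tau^s\gamma(r)\,dr\Big|,\qquad
R_s:=\frac{|U_s|^2}{\rho(s)} .
\]
Since $\rho'=\varepsilon\gamma$ a.e., It\^o's formula and \eqref{eq:hyp} show
that the drift of $\varepsilon R$ is at most
\[
2g\,\frac{|U|}{\rho}-\gamma\,\frac{|U|^2}{\rho^2}
=\frac{g^2}{\gamma}-\gamma\Big(\frac{|U|}{\rho}-\frac g\gamma\Big)^2
\le\frac{g^2}{\gamma}.
\]
Integrate from $t_0$ up to stopping times that localize the stochastic
integral, and take expectations. We have $\E g_s^2/\gamma(s)\le\gamma(s)$, and
the bound $0\le R\le\sup_I|U|^2/\delta$ lets us remove the stopping by
dominated convergence. This gives $\E R_t-\E R_\tau\le\int_I\gamma$. As
$\E R_\tau\le\rho(\tau)$, we get $\E R_t\le\rho(t)$, that is,
$\nL{U_t}\le\rho(t)$. Let $\delta\to0$.
\end{proof}

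\subsection{Stochastic optimal control problem}\label{sec:problem}
Let $A\subset\R^m$ be nonempty and compact. Let $\cA$ be the set of $A$-valued
processes, two of them being identified when their $\nA{\cdot}$-distance is
zero. The problem is to minimize over $\cA$ the cost
\[
J(\alpha)=\E\Big[\int_0^T\varphi(t,X_t,\alpha_t)\,dt+\psi(X_T)\Big],
\]
where
\begin{equation}\label{eq:state}
dX_t=b(t,X_t,\alpha_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0\in\R^n .
\end{equation}
The functions $b,\sigma,\varphi,\psi$ are continuous, and continuously
differentiable in $x$. The Hamiltonian and the adjoint equation are
\begin{gather}
H(t,x,y,z,a)=\ip{y}{b(t,x,a)}+\ip{z}{\sigma(t,x)}+\varphi(t,x,a),\notag\\
dY_t=-D_xH(t,X_t,Y_t,Z_t,\alpha_t)\,dt+Z_t\,dW_t,\qquad Y_T=D_x\psi(X_T).
\label{eq:adjoint}
\end{gather}
As in \cite{TM}, solvability is part of the setting: for each $\alpha\in\cA$,
equations \eqref{eq:state} and \eqref{eq:adjoint} have a unique solution
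$(X,Y,Z)$ with $\E\sup_t(|X_t|^2+|Y_t|^2)<\infty$. The solution for a second
control $\bar\alpha$ is denoted by $(\bar X,\bar Y,\bar Z)$, and we write
$\Delta\alpha=\alpha-\bar\alpha$, $\Delta X=X-\bar X$, and so on.

The optimality condition of the Stochastic Maximum Principle (SMP) \cite{YZ}
reads
\begin{equation}\label{eq:smp}
\alpha_t\in\arg\min_{a\in A}H(t,X_t,Y_t,Z_t,a)\quad\text{a.s., for each }t .
\end{equation}

\subsection{The method of successive approximations}
Given $\alpha\in\cA$, solve \eqref{eq:state}, then solve \eqref{eq:adjoint},
and put
\[
\MSA(\alpha)_t:=\arg\min_{a\in A}H(t,X_t,Y_t,Z_t,a).
\]
The algorithm starts from any $\alpha^0\in\cA$ and sets
$\alpha^{k+1}=\MSA(\alpha^k)$. Under the hypotheses of Section~\ref{sec:msa},
this defines a map from $\cA$ to itself whose fixed points are exactly the
controls satisfying \eqref{eq:smp}.

\section{Stability of the state process}

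\begin{assumption}\label{as:state}
There are constants $c\in\R$ and $L_b,L_\sigma\ge0$ such that, for all values
of the arguments,
\begin{enumerate}
\item $\ip{x-\bar x}{b(t,x,a)-b(t,\bar x,a)}\le c|x-\bar x|^2$;
\item $|b(t,x,a)-b(t,x,\bar a)|\le L_b|a-\bar a|$;
\item $|\sigma(t,x)-\sigma(t,\bar x)|\le L_\sigma|x-\bar x|$;
\item $\mu:=-c-\frac12L_\sigma^2>0$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:state}
Under Assumption~\ref{as:state},
\begin{equation}\label{eq:dX}
\nL{\Delta X_t}\le L_b\int_0^te^{-\mu(t-s)}\nL{\Delta\alpha_s}\,ds .
\end{equation}
\end{theorem}

\begin{proof}
By the assumption, $U=\Delta X$ satisfies \eqref{eq:hyp} with $\varepsilon=1$
and $g=L_b|\Delta\alpha|$. Apply the forward case of Lemma~\ref{lem:key} on
$[0,t]$, with $U_0=0$.
\end{proof}

\section{Boundedness of the adjoint process}

\begin{assumption}\label{as:bound}
There are constants $M_\psi,M_\varphi$ with $|D_x\psi|\le M_\psi$ and
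$|D_x\varphi|\le M_\varphi$.
\end{assumption}

For a fixed control $\alpha$, write
$D_xH(s,X_s,y,z,\alpha_s)=F_s(y,z)+D_x\varphi(s,X_s,\alpha_s)$. Thus $F_s(y,z)$
is the gradient at $X_s$ of
$x\mapsto\ip{y}{b(s,x,\alpha_s)}+\ip{z}{\sigma(s,x)}$, and it is linear in
$(y,z)$.

\begin{lemma}\label{lem:back}
Let Assumption~\ref{as:state} hold. Suppose that
$dU_s=-(F_s(U_s,V_s)+f_s)\,ds+V_s\,dW_s$ on $[t,T]$, with
$\E\sup_s|U_s|^2<\infty$ and $\int_t^T\nL{f_s}\,ds<\infty$. Then
\[
\nL{U_t}\le e^{-\mu(T-t)}\nL{U_T}+\int_t^Te^{-\mu(s-t)}\nL{f_s}\,ds .
\]
\end{lemma}

\begin{proof}
The number $\ip{y}{F_s(y,z)}$ is a derivative in the direction $y$. Bounding
the difference quotients between $X_s+ry$ and $X_s$, $r>0$, by items 1 and 3 of
Assumption~\ref{as:state}, we get
\[
\ip{y}{F_s(y,z)}\le c|y|^2+L_\sigma|y||z|\le-\mu|y|^2+\tfrac12|z|^2 .
\]
Hence \eqref{eq:hyp} holds with $\varepsilon=-1$ and $g=|f|$, and the backward
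case of Lemma~\ref{lem:key} applies.
\end{proof}

\begin{theorem}\label{thm:bound}
Under Assumptions~\ref{as:state} and \ref{as:bound}, for every control and
every $t$, almost surely
\[
|Y_t|\le r(t):=M_\psi e^{-\mu(T-t)}+M_\varphi M_{\mu,T-t}.
\]
\end{theorem}

\begin{proof}
Let $B=\{|Y_t|>r(t)\}\in\mathcal F_t$. By linearity of $F$,
Lemma~\ref{lem:back} applies on $[t,T]$ to $(\mathbf 1_BY,\mathbf 1_BZ)$ with
$f_s=\mathbf 1_BD_x\varphi(s,X_s,\alpha_s)$. It gives
$\nL{\mathbf 1_BY_t}\le r(t)\,\mathbb P(B)^{1/2}$, which forces
$\mathbb P(B)=0$.
\end{proof}

\begin{remark}\label{rem:MY}
From now on, $M_Y$ is any constant that bounds $|Y_t|$ almost surely for all
times and all controls. One choice is $M_\psi+M_\varphi M_{\mu,T}$. The choices
offered in \cite{TM} are also allowed. Indeed, with $\theta=e^{-\mu(T-t)}$,
\[
r(t)=\theta M_\psi+(1-\theta)M_\varphi/\mu
\le\big(\theta M_\psi^2+(1-\theta)(M_\varphi/\mu)^2\big)^{1/2},
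\]
and the right side is the bound of \cite[Theorem IV.3]{TM}.
\end{remark}

\section{Stability of the adjoint process}

\begin{assumption}\label{as:lip}
Uniformly in $t$:
\begin{enumerate}
\item $D_xb$ (in operator norm) and $D_x\varphi$ are Lipschitz for the distance
$|x-\bar x|+|a-\bar a|$, with constants $L_{Db}$ and $L_{D\varphi}$;
\item $D_x\psi$ is Lipschitz with constant $L_{D\psi}$;
\item $\sigma(t,\cdot)$ is affine.
\end{enumerate}
\end{assumption}

Put $L_Y:=L_{D\varphi}+M_YL_{Db}$. By item 3, the $z$-term of $D_xH$ is
independent of $(x,a)$. So, whenever $|y|\le M_Y$,
\begin{equation}\label{eq:DH}
|D_xH(t,x,y,z,a)-D_xH(t,\bar x,y,z,\bar a)|\le L_Y(|x-\bar x|+|a-\bar a|).
\end{equation}

\begin{theorem}\label{thm:adjoint}
Under Assumptions~\ref{as:state}, \ref{as:bound} and \ref{as:lip},
\begin{equation}\label{eq:dY}
\nL{\Delta Y_t}\le L_{D\psi}e^{-\mu(T-t)}\nL{\Delta X_T}
+L_Y\int_t^Te^{-\mu(s-t)}\big(\nL{\Delta X_s}+\nL{\Delta\alpha_s}\big)\,ds .
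\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:back} to $(\Delta Y,\Delta Z)$, for which
\[
f_s=D_xH(s,X_s,\bar Y_s,\bar Z_s,\alpha_s)
-D_xH(s,\bar X_s,\bar Y_s,\bar Z_s,\bar\alpha_s).
\]
Bound $f$ by \eqref{eq:DH}, and use $|\Delta Y_T|\le L_{D\psi}|\Delta X_T|$.
\end{proof}

\section{Contractivity of MSA}\label{sec:msa}

Let $\tilde H(t,x,y,a):=H(t,x,y,0,a)$. It has the same minimizers in $a$ as
$H$. All statements of this section are made in the setting of
Section~\ref{sec:problem}, under Assumptions~\ref{as:state}, \ref{as:bound},
\ref{as:lip} and the following one.

\begin{assumption}\label{as:h}
The function $\tilde H(t,x,y,\cdot)$ has exactly one minimizer $h(t,x,y)$ in
$A$, and there is a constant $L_h$ such that
\[
|h(t,x,y)-h(t,\bar x,\bar y)|\le L_h(|x-\bar x|+|y-\bar y|).
\]
\end{assumption}

\subsection{The continuity of $h$}

\begin{lemma}\label{lem:h}
The function $h$ is jointly continuous. In particular,
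$\MSA(\alpha)_t=h(t,X_t,Y_t)$ defines an element of $\cA$.
\end{lemma}

\begin{proof}
The graph of $h$ is the intersection over $a'\in A$ of the closed sets
$\{\tilde H(t,x,y,a)\le\tilde H(t,x,y,a')\}$. A map into a compact set with
closed graph is continuous.
\end{proof}

\subsection{The Lipschitz continuity of MSA}

\begin{theorem}\label{thm:lip}
For all $\alpha,\bar\alpha\in\cA$, we have
$\nA{\MSA(\alpha)-\MSA(\bar\alpha)}\le L_{\mu,T}\nA{\alpha-\bar\alpha}$, where
\[
L_{\mu,T}:=L_h\Big[\big(L_b(1+L_{D\psi})+L_Y\big)M_{\mu,T}
+L_YL_bM_{\mu,T}^2\Big].
\]
\end{theorem}

\begin{proof}
The left side is at most $L_h(\nA{\Delta X}+\nA{\Delta Y})$. By \eqref{eq:dX}
and \eqref{eq:dY},
\[
\nA{\Delta X}\le L_bM_{\mu,T}\nA{\Delta\alpha},\qquad
\nA{\Delta Y}\le L_{D\psi}\nA{\Delta X}
+L_YM_{\mu,T}\big(\nA{\Delta X}+\nA{\Delta\alpha}\big).
\]
Substitute the first bound into the second and add the two.
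\end{proof}

\begin{theorem}\label{thm:contr}
There is $\kappa>0$, depending only on $L_h$, $L_b$, $L_{Db}$, $L_{D\varphi}$,
$L_{D\psi}$, $M_\varphi$ and $M_\psi$, such that $\MSA$ is a contraction
whenever $\min(T,1/\mu)<\kappa$. This covers large $\mu$ with arbitrary $T$,
and small $T$ with arbitrary $\mu>0$.
\end{theorem}

\begin{proof}
Take $M_Y=M_\psi+M_\varphi M_{\mu,T}$. Then $L_{\mu,T}$ is a polynomial in
$M_{\mu,T}$ with no constant term, and its coefficients depend only on the
listed constants. Moreover $0\le M_{\mu,T}\le\min(T,1/\mu)$. So $L_{\mu,T}<1$
once this minimum is small enough.
\end{proof}

\subsection{The convergence of MSA}

\begin{theorem}\label{thm:conv}
If $L_{\mu,T}<1$, exactly one control $\alpha^*\in\cA$ satisfies
\eqref{eq:smp}, and for every initial control $\alpha^0$,
\[
\nA{\alpha^k-\alpha^*}\le\frac{L_{\mu,T}^k}{1-L_{\mu,T}}\nA{\alpha^1-\alpha^0}.
\]
\end{theorem}

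\begin{proof}
This is Banach's fixed point theorem, provided $\cA$ is complete. From a Cauchy
sequence, extract a subsequence whose increments are summable in $\nA{\cdot}$.
It converges almost surely at each $t$. Its pointwise limit, set equal to a
fixed element of $A$ where it does not exist, belongs to $\cA$. By Fatou's
lemma it is also the limit in $\nA{\cdot}$.
\end{proof}

We have now recovered the result of \cite{TM}. If one grants, as is done there,
that an optimal control exists and satisfies \eqref{eq:smp}, then that control
is $\alpha^*$. The next subsection removes both premises.

\subsection{The optimality of the limit}

We use a cost expansion of the type in \cite[Lemma 2.3]{KSS}, together with
replacement of the control on short intervals \cite{CL,KSS}. That nearly
optimal controls nearly minimize the Hamiltonian is a known principle
\cite{Zhou}; the case needed here is proved directly.

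Put $\|\alpha\|_1:=\int_0^T\nL{\alpha_t}\,dt$, and let $C$ denote constants
that do not depend on the controls. Dropping the exponentials in \eqref{eq:dX}
and \eqref{eq:dY} gives
\begin{equation}\label{eq:L1}
\nA{\Delta X}+\nA{\MSA(\alpha)-\MSA(\bar\alpha)}\le C\|\Delta\alpha\|_1 .
\end{equation}
Since $A$ is bounded, comparison with one fixed control shows that
$\nA{X}\le C$ for all controls. Also $|\varphi|+|\psi|\le C(1+|x|)$, so $J$ is
bounded.

\begin{lemma}\label{lem:cost}
Let $\alpha,\beta\in\cA$, let $(X,Y,Z)$ correspond to $\alpha$, and write
$\tilde H_t(x,a)=\tilde H(t,x,Y_t,a)$. Then
\[
\Big|J(\beta)-J(\alpha)
-\E\int_0^T\big[\tilde H_t(X_t,\beta_t)-\tilde H_t(X_t,\alpha_t)\big]dt\Big|
\le C\|\beta-\alpha\|_1^2 .
\]
\end{lemma}

\begin{proof}
Let $X+\xi$ be the state for $\beta$, so that
$\nA{\xi}\le C\|\beta-\alpha\|_1$ by \eqref{eq:L1}. Set
\[
S_t:=\ip{Y_t}{\xi_t}
+\int_0^t\big[\varphi(s,X_s+\xi_s,\beta_s)-\varphi(s,X_s,\alpha_s)\big]ds .
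\]
In It\^o's product rule, the drift terms containing $Z$ cancel because $\sigma$
is affine. The drift of $S$ is therefore
$\tilde H_t(X_t,\beta_t)-\tilde H_t(X_t,\alpha_t)+e_t$, where
\[
e_t=\tilde H_t(X_t+\xi_t,\beta_t)-\tilde H_t(X_t,\beta_t)
-\ip{D_x\tilde H_t(X_t,\alpha_t)}{\xi_t}.
\]
By \eqref{eq:DH}, $|e_t|\le L_Y(|\xi_t|+|\beta_t-\alpha_t|)|\xi_t|$, and hence
$\E\int_0^T|e_t|\,dt\le C\|\beta-\alpha\|_1^2$. The rest of the drift is
bounded by $C(1+|X_t|)$, and $\sup_t|S_t|$ is integrable. So the local
martingale part of $S$ has an integrable supremum, and thus mean zero. It
remains to note that $S_0=0$ and that, as $Y_T=D_x\psi(X_T)$,
\[
|J(\beta)-J(\alpha)-\E S_T|\le L_{D\psi}\nL{\xi_T}^2 . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:opt}
If $L_{\mu,T}<1$, then $\alpha^*$ minimizes $J$ over $\cA$, and every minimizer
equals $\alpha^*$ $dt\otimes d\mathbb P$-almost everywhere.
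\end{theorem}

\begin{proof}
Let $\Gamma(t,x,y,a):=\tilde H(t,x,y,a)-\tilde H(t,x,y,h(t,x,y))\ge0$. For a
control $\beta$ with state $X$ and adjoint $Y$, put
\[
\beta':=\MSA(\beta),\qquad
G(\beta):=\E\int_0^T\Gamma(t,X_t,Y_t,\beta_t)\,dt .
\]
All limits below are taken as $\beta$ runs through an arbitrary minimizing
sequence for $J$.

\emph{Step 1: $G(\beta)\to0$.} Divide $[0,T]$ into $N$ equal intervals $I_j$.
Replacing $\beta$ by $\beta'$ on $I_j$ alone moves it by at most $C/N$ in
$\|\cdot\|_1$. Lemma~\ref{lem:cost} then gives
\[
\inf J-J(\beta)\le-\E\int_{I_j}\Gamma(t,X_t,Y_t,\beta_t)\,dt+C/N^2 .
\]
Summing over $j$ yields $G(\beta)\le N(J(\beta)-\inf J)+C/N$, and $N$ is
arbitrary.

\emph{Step 2: $\|\beta-\beta'\|_1\to0$.} Fix $\eta>0$. By
Assumption~\ref{as:h} and Lemma~\ref{lem:h}, $\Gamma$ is continuous and
positive on the compact set where $|x|\le1/\eta$, $|y|\le M_Y$ and
$|a-h(t,x,y)|\ge\eta$. As $A$ is bounded, there is thus a constant $C_\eta$
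such that, whenever $|y|\le M_Y$,
\[
|a-h(t,x,y)|^2\le C_\eta\Gamma(t,x,y,a)+C\eta^2(1+|x|^2),
\]
with $C$ independent of $\eta$. By the Cauchy--Schwarz inequality,
$\|\beta-\beta'\|_1^2\le TC_\eta G(\beta)+C\eta^2$, and $\eta$ is arbitrary.

\emph{Step 3: conclusion.} The contraction property and \eqref{eq:L1} give
\[
(1-L_{\mu,T})\nA{\beta'-\alpha^*}\le\nA{\beta'-\MSA(\beta')}
=\nA{\MSA(\beta)-\MSA(\beta')}\le C\|\beta-\beta'\|_1 .
\]
Hence $\|\beta-\alpha^*\|_1\to0$. Since $\alpha^*$ satisfies \eqref{eq:smp},
Lemma~\ref{lem:cost} gives
$J(\beta)\ge J(\alpha^*)-C\|\beta-\alpha^*\|_1^2$, and in the limit
$\inf J\ge J(\alpha^*)$. Finally, any minimizer $\beta$ forms a constant
minimizing sequence, so $\|\beta-\alpha^*\|_1=0$.
\end{proof}

\end{document}
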